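\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{col}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\boldsymbol{\omega}}
\begin{document}
\title{On the Iterations and Features Needed by Purely Data-Driven Massive MIMO Detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ChannelNet is a learning-based detector for massive multi-input multi-output (MIMO) systems. Ye and Liang proved that it approximates every continuous permutation-symmetric function in probability, with no bound on its feature dimension $d$ or its number of iterations $L$. In this paper, we determine how large $d$ and $L$ must be. For a real $N\times K$ channel matrix, the condition $d(L-1)\ge K$ suffices for every measurable symmetric target, every accuracy, and arbitrary noise, under a mild genericity condition on the channel. Thus two iterations are enough, and so is one scalar feature per antenna. The condition is also necessary, under every input density, when $N\ge 2K-1\ge3$. For complex channels with $N_t$ users, the least number of iterations is $N_t/d+\mathcal{O}(1)$. Under any positive density, including Rayleigh fading with Gaussian noise, maximum likelihood (ML) detection alone requires these numbers of iterations, up to an additive constant. Finally, for each individual target and each generic channel distribution, ChannelNet needs at most about three times as many channel multiplications as the best centralized algorithm.
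\end{abstract}

\section{Introduction}
Symbol detection is among the most expensive tasks of a massive multi-input multi-output (MIMO) receiver. The maximum likelihood (ML) rule searches a set whose size is exponential in the number of users, so practical receivers use linear, iterative, or learned approximations. For a learned detector, a basic question is whether the architecture can express the ML rule, and at what size.

Early answers concerned generic neural networks that take the whole channel matrix as input \cite{hu}. Ye and Liang \cite{ye} proposed a more scalable design, ChannelNet. Each antenna carries $d$ features, which are updated by shared multi-layer perceptrons (MLPs) and exchanged, over $L$ iterations, through multiplications by the channel matrix and its transpose. Their main theorem states that, under any continuous input density, this architecture approximates every continuous permutation-symmetric function in probability. They deduce the same for the ML detector.

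That theorem does not bound $d$ or $L$. Its proof adds and multiplies networks by concatenating their features, so $d$ is uncontrolled as the accuracy improves. In contrast, the $\mathcal{O}(N_tN_r)$ cost of ChannelNet, for $N_t$ transmit and $N_r$ receive antennas, presumes that $d$ and $L$ are constants. Guarantees for a limited model size are left open in \cite{ye}.

In this paper, we answer this question for $d$ and $L$. As in the analysis of \cite{ye}, the number of hidden neurons inside each MLP is unrestricted. Our contributions are the following:
\begin{itemize}
\item We prove universality whenever $d(L-1)\ge K$, where $K$ is the number of real transmit dimensions. This holds for every $d\ge1$ and does not depend on the accuracy. The target need not be continuous, and the input need not have a density. For complex channels, $N_t/d+\mathcal{O}(1)$ iterations suffice.
\item We prove converses that hold under every density. For real channels with at least $2K-1$ receive dimensions, the threshold $d(L-1)\ge K$ is exact. For the other real channels the bounds differ by at most one iteration, and for complex channels by at most five. Under positive densities, we prove a lower bound for the ML detector itself that is tight to within the same one and five iterations.
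\item For every single target and every generic channel distribution, we characterize the least number of iterations, up to a factor of three and an additive constant, by a matrix--vector query complexity.
\end{itemize}

Section \ref{sec:pre} gives the model and reviews earlier work. Section \ref{sec:method} recalls the architecture and explains our construction. Section \ref{sec:theory} states the results, and Section \ref{sec:con} concludes. The appendices contain the proofs.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Vectors and matrices are bold. We write $\bH_{i:}$ and $\bH_{:j}$ for a row and a column of $\bH$, and $\bH^*$ for its conjugate transpose. Further, $[n]=\{1,\dots,n\}$, $\m1$ is the all-ones vector, $\m e_1$ is the first coordinate vector, and $1\{\cdot\}$ is an indicator. A real vector is \textit{rationally independent} if its entries are linearly independent over $\mathbb{Q}$. Its entries are then nonzero and distinct.

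\subsection{Massive MIMO Detection Problem}
The receiver knows $\tilde\bH\in\mathbb{C}^{N_r\times N_t}$, where $N_t\le N_r$, and observes $\tilde\by=\tilde\bH\tilde\bx+\tilde{\m n}$. Stacking real and imaginary parts gives $\by=\bH\bx+\m n$, with
\begin{equation}\label{eq:real}
\bH=\begin{bmatrix}\Re\tilde\bH&-\Im\tilde\bH\\ \Im\tilde\bH&\Re\tilde\bH\end{bmatrix}\in\R^{N\times K},
\end{equation}
$N=2N_r$, and $K=2N_t$. For square quadrature amplitude modulation, the entries of $\bx$ lie in a finite set $\mathcal{X}=\{\pm\alpha,\pm3\alpha,\dots\}$ with $\alpha>0$, possibly $\mathcal{X}=\{\pm\alpha\}$. The ML detector is
\[
f_{ML}(\bH,\by)=\operatorname*{argmin}_{\bx\in\mathcal{X}^K}\|\by-\bH\bx\|^2,
\]
and we set $f_{ML}=\m0$ in case of a tie.

We also allow real matrices $\bH$ without the structure \eqref{eq:real}. Let $\mu$ denote the distribution of $(\bH,\by)$. Two cases are of special interest:
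\begin{itemize}
\item \textbf{Real model:} $(\bH,\by)$ has a density on $\R^{N\times K}\times\R^N$. We put $(n,k)=(N,K)$.
\item \textbf{Complex model:} $\bH$ is given by \eqref{eq:real}, and $(\tilde\bH,\tilde\by)$ has a density. We put $(n,k)=(N_r,N_t)$.
\end{itemize}
The theorem of \cite{ye} is stated for the real model with a continuous density. The complex model is not a special case, because the matrices \eqref{eq:real} form a proper subspace.

\subsection{Existing Expressivity and Complexity Results}
\textbf{MIMO detectors:} Besides the approximation results of \cite{hu,ye}, recent work gives generalization bounds for data-driven detectors \cite{yi} and polynomial-time recovery of the transmitted vector at the ML recovery threshold \cite{pap}. We know of no earlier bound on the values of $d$ and $L$ that make ChannelNet universal.

\textbf{Graph neural networks:} Universality is commonly derived from the Stone--Weierstrass theorem \cite{azizian}, also for weighted bipartite graphs \cite{chen}. Loukas \cite{loukas} bounded the product of depth and width from below by counting communicated bits. With real-valued messages, scalar features already match the Weisfeiler--Leman test \cite{amir,bravo}, and the proof in \cite{bravo} uses rational independence. These constructions do not cover ChannelNet, where each message is multiplied by a continuous random gain that neither endpoint is given.

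\textbf{Matrix--vector queries:} Lower bounds for algorithms that access a matrix through products with vectors are known for eigenvalues, linear systems, and other linear-algebraic tasks \cite{sun,braverman,derezinski}. Our converses take the same viewpoint.

\section{Method}\label{sec:method}
\subsection{Architecture}
We study ChannelNet-MLP as given by Algorithm 1 of \cite{ye}. Starting from $\m R^{(1)}=\by$ and $\m S^{(0)}=\m0$, it computes
\begin{equation}\label{eq:net}
\begin{aligned}
\m S^{(t)}&=\m S^{(t-1)}+\bH^T\phi^{(t)}(\m R^{(t)})\in\R^{K\times d},\\
\m R^{(t+1)}&=\bH\,\psi^{(t)}(\m S^{(t)})-\by\m1^T\in\R^{N\times d},
\end{aligned}
\end{equation}
and returns $\psi^{(L)}(\m S^{(L)})\in\R^K$. The \textit{processors} $\phi^{(t)}$ and $\psi^{(t)}$ act on each row separately. Each is an MLP with one hidden layer of any size and a fixed continuous nonpolynomial activation, such as ReLU. The output depends on $2L-1$ multiplications by $\bH^T$ or $\bH$, called \textit{channel layers}. We denote the class of all such functions by $\mathcal{F}(d,L)$.

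\subsection{Communication across the Channel Layers}
The network multiplies $\bH$ by $d(L-1)$ vectors. At the threshold $d(L-1)=K$, our construction spends every one of them on reading a new column of $\bH$. No feature is left to store the earlier columns or to identify the antennas, and the receive antennas in \eqref{eq:net} have no memory. We overcome this with three operations.

\textbf{Selection:} Antennas transmit at very different scales, determined by keys that they hold. From $d$ features, each antenna on the other side recovers its gains to the $d$ antennas with the largest keys.

\textbf{Collection:} An antenna that knows its gains to several recipients can choose one scalar that arrives at all of them as nearly the same integer, modulo a large constant. Sums of such integers convey the messages of all senders at once.

\textbf{Broadcast:} An antenna can add a very large scalar that arrives as nearly zero, modulo a large constant. Its order of magnitude carries a message, and reduction modulo the constant restores the signal underneath. The memory of the network therefore travels on top of the new measurements and occupies no feature of its own.

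\subsection{Connections with Existing Techniques}
Modulo reduction at a receiver goes back to Tomlinson--Harashima precoding \cite{tomlinson}. Decoding integer sums is the principle of compute-and-forward \cite{nazer}, and rationally independent gains underlie real interference alignment \cite{motahari}. We encode multisets by digits, as in \cite{zaheer}, and the elimination step in selection is that of Prony's method. The converses use the Gaussian conditioning argument of \cite{bolthausen,bayati}.

\section{Expressive Power Analysis}\label{sec:theory}
\subsection{Main Results}
We use the symmetry notion of \cite{ye}.

\begin{definition}[Universality]
A Borel function $g:\R^{N\times K}\times\R^N\to\R^K$ is \textit{permutation-symmetric} if
\[
g(\m\Pi\bH\m\Sigma^T,\m\Pi\by)=\m\Sigma\, g(\bH,\by)
\]
for all permutation matrices $\m\Pi$ and $\m\Sigma$. A class of functions \textit{approximates} $g$ under $\mu$ if, for all $\epsilon,\delta>0$, it contains an $f$ with
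\[
\PP_\mu\big(\|f(\bH,\by)-g(\bH,\by)\|<\epsilon\big)>1-\delta.
\]
It is \textit{universal} under $\mu$ if it approximates every permutation-symmetric $g$.
\end{definition}

By \eqref{eq:net}, every member of $\mathcal{F}(d,L)$ is permutation-symmetric.

\begin{definition}[Generic Channel Distribution]
The distribution $\mu$ is \textit{generic} if, almost surely, every row of $\bH$, every column of $\bH$, and every difference $\bH_{:j}-\bH_{:j'}$ with $j\neq j'$ is rationally independent.
\end{definition}

This definition places no condition on $\by$. Both the real and the complex model are generic (Appendix \ref{app:cor}). So are many singular distributions, such as $\bH=\m a\m b^T$ where $(\m a,\m b)$ has a density. Our first theorem strengthens Theorem 1 of \cite{ye}.

\begin{thm}\label{thm:up}
Let $\mu$ be generic and $d\ge1$. Then $\mathcal{F}(d,L)$ is universal under $\mu$ in each of the following cases:
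\begin{enumerate}
\item[(a)] $d(L-1)\ge K$;
\item[(b)] $\bH$ has the form \eqref{eq:real} and $L\ge\lceil (N_t+1)/d\rceil+4$.
\end{enumerate}
\end{thm}

In particular, both $(d,L)=(K,2)$ and $(d,L)=(1,K+1)$ are universal. The next theorem shows that larger MLPs cannot compensate for a smaller product $d(L-1)$.

\begin{thm}\label{thm:low}
Consider the real or the complex model, with $2\le k\le n$. The following statements hold even if the processors are arbitrary Borel maps.
\begin{enumerate}
\item[(a)] Suppose that $d(L-1)\le k-2$, or that $d(L-1)=k-1$ and $n\ge k+d$. Then, for $g(\bH,\by)=\|\bH\|_F^2\m1$,
\[
\lim_{\epsilon\to0}\ \sup_{f\in\mathcal{F}(d,L)}\PP_\mu(\|f-g\|<\epsilon)=0.
\]
\item[(b)] Suppose that the density is positive almost everywhere and $d(L-1)\le k-2$. Then
\[
\inf_{f\in\mathcal{F}(d,L)}\PP_\mu(\|f-f_{ML}\|_\infty\ge\alpha)>0.
\]
\end{enumerate}
\end{thm}

Part (b) covers Rayleigh and Rician fading with nonsingular correlation and Gaussian noise, at every finite signal-to-noise ratio.

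For fixed $\mu$ and $d$, let $L_{\mathrm{univ}}$ be the least $L$ for which $\mathcal{F}(d,L)$ is universal, and let $L(g)$ be the least $L$ for which it approximates $g$.

\begin{col}\label{cor}
Let $2\le k\le n$.
\begin{enumerate}
\item[(a)] In the real model with $N\ge2K-1$, the class $\mathcal{F}(d,L)$ is universal if and only if $d(L-1)\ge K$.
\item[(b)] In the real and the complex model, respectively,
\begin{align*}
\Big\lceil\frac{K-1}{d}\Big\rceil+1&\le L_{\mathrm{univ}}\le\Big\lceil\frac Kd\Big\rceil+1,\\
\Big\lceil\frac{N_t-1}{d}\Big\rceil+1&\le L_{\mathrm{univ}}\le\Big\lceil\frac{N_t+1}{d}\Big\rceil+4.
\end{align*}
\item[(c)] If the density is positive almost everywhere, then $L(f_{ML})$ obeys the bounds in (b).
\end{enumerate}
\end{col}

A simple target or a structured channel may need far fewer iterations. To treat all such cases together, we compare ChannelNet with a centralized algorithm that has no locality or weight-sharing constraints.

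\begin{definition}[Probing Scheme]
A probing scheme of length $T$ observes $\by$ and then $T$ alternating products $\bH^T\m U_1,\bH\m U_2,\bH^T\m U_3,\dots$. Each $\m U_t$ has $d$ columns and is a Borel function of all earlier observations. The output is a Borel function of all observations.
\end{definition}

Let $\bar\mu$ be the distribution obtained from $\mu$ by permuting the $N$ receive and the $K$ transmit indices uniformly at random. Let $T(g)$ be the least $T$ for which probing schemes of length $T$ approximate $g$ under $\bar\mu$.

\begin{thm}\label{thm:sim}
For every generic $\mu$, every $d\ge1$, and every permutation-symmetric $g$,
\[
T(g)\le 2L(g)-1\le 3T(g)+7.
\]
\end{thm}

\subsection{Complexity Analysis}
\textbf{Number of Multiplications:} The channel layers use $(2L-1)dNK$ multiplications. By Corollary \ref{cor}, a ChannelNet that approximates ML detection arbitrarily well under Rayleigh fading spends $\Omega(N_t^2N_r)$ multiplications in these layers, and this order is attained. Hence the $\mathcal{O}(N_tN_r)$ cost and the universality shown in \cite{ye} cannot hold for the same choice of $(d,L)$ as the system grows.

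\textbf{A Practical Configuration:} The experiments in \cite{ye} use $(d,L)=(10,20)$. In the complex model, these values are universal for all $N_t\le159$. For $N_t\ge192$ and a positive density, they cannot approximate the ML detector.

\textbf{Scope:} These are statements about expressive power. The construction uses a very large dynamic range and gives no useful bound on the MLP sizes. The infimum in Theorem \ref{thm:low}(b) depends on the system and may be small, so it does not conflict with near-ML error rates in simulations.

\section{Conclusion and Future Directions}\label{sec:con}
We have shown that the universality of ChannelNet is governed by the product $d(L-1)$, down to scalar features, and that ML detection needs almost as many iterations as the hardest target. In the real model with $2\le K\le N$, the only case of universality left undecided is $d(L-1)=K-1$ with $N<K+d$. The exact additive constant in the complex model also remains open. It would be useful to learn how the thresholds change under finite-precision arithmetic, and to quantify the error floor for ML detection.

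\appendices
\section{Proof of Theorem \ref{thm:up}}\label{app:up}
\textbf{Proof Sketch:} Lemma \ref{lem:chain} allows us to design one channel layer at a time, using Borel maps and limits. Lemmas \ref{lem:sel}--\ref{lem:bc} construct the three operations of Section \ref{sec:method}. We then order the antennas and use these operations until each transmit antenna knows its own index, the matrix $\bH$, and a quantized copy of $\by$.

Throughout, $\mu$ is generic, and ``antenna'' means a row or column index of $\bH$. We use three classical results.
\begin{itemize}
\item \textbf{Lusin and Tietze:} Under a Borel probability measure, a Borel map between Euclidean spaces agrees with a continuous map on a compact set of probability arbitrarily close to one.
\item \textbf{MLP approximation \cite{leshno}:} MLPs approximate every continuous map uniformly on compact sets.
\item \textbf{Kronecker \cite[Ch.~XXIII]{hardy}:} If $\m a\in\R^p$ is rationally independent and $C>0$, then $\{\theta\m a:\theta\in\R\}$ is dense in the torus $\R^p/C\mathbb{Z}^p$.
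\end{itemize}

\textbf{Composing Channel Layers:} An \textit{array} $\m Z$ is a Borel function of $(\bH,\by)$ with one row $\m Z_s$ for each antenna $s$ on one side. Maps act on arrays row by row. The antennas \textit{know} a quantity if it is obtained from their rows by one Borel map, common to all of them. The first two results above, applied to the average of the distributions of the rows, give the following fact:
\begin{itemize}
\item[($*$)] For every array $\m X$ and Borel map $D$, there are MLPs $D_m$ with $D_m(\m X)\to D(\m X)$ in probability.
\end{itemize}

For a family $\mathcal{A}$ of arrays, let $\langle\mathcal{A}\rangle$ be the closure, under convergence in probability, of $\{D(\m X):\m X\in\mathcal{A},\ D\text{ an MLP}\}$.

Consider a channel layer with matrix $\m G\in\{\bH,\bH^T\}$. Its columns are indexed by \textit{senders} $s$ and its rows by \textit{recipients} $r$. Every column of $\m G$ is almost surely rationally independent. We write $\m Z\Rightarrow\m W$, and call this a \textit{step}, if
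\[
\m W\in\big\langle\{\m G\,E(\m Z):E\text{ a Borel map into }\R^d\}\big\rangle.
\]
For a set $J$ of recipients, $\m Z\Rightarrow_J\m W$ means the same with only the rows in $J$ retained.

\begin{lemma}\label{lem:chain}
(a) The family $\langle\mathcal{A}\rangle$ contains $\mathcal{A}$ and is closed under Borel maps.

(b) Suppose that $\by=\m Z^0\Rightarrow\m Z^1\Rightarrow\dots\Rightarrow\m Z^{2L-1}$, where the steps use $\bH^T,\bH,\bH^T,\dots$ and the last array has one column. Then $\m Z^{2L-1}$ is a limit in probability of functions in $\mathcal{F}(d,L)$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:chain}]
(a) By ($*$), $\langle\mathcal{A}\rangle$ contains every Borel image of a member of $\mathcal{A}$. Let $D_m(\m X^m)\to\m Z$ with $\m X^m\in\mathcal{A}$. For an MLP $D$, continuity gives $D(D_m(\m X^m))\to D(\m Z)$ in probability, so $D(\m Z)\in\langle\mathcal{A}\rangle$. Applying ($*$) to $\m Z$ extends this to Borel $D$.

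(b) Let $\mathcal{A}_0=\{\by\}$. Let $\mathcal{A}_l$ be the family of possible inputs to the processor that follows the $l$-th channel layer, as the earlier MLPs vary. We show by induction that $\m Z^l\in\langle\mathcal{A}_l\rangle$. The case $l=2L-1$ is the claim.

Take $\m X\in\mathcal{A}_l$ and an MLP $D$ with $d$ outputs. Using $\lambda D$ as the next processor shows that $\lambda\m GD(\m X)+\m Y\in\mathcal{A}_{l+1}$. Here $\m Y$ is the skip term or $-\by\m1^T$, and it does not depend on $\lambda$. Dividing by $\lambda$ and letting $\lambda\to\infty$ gives $\m GD(\m X)\in\langle\mathcal{A}_{l+1}\rangle$. By (a) and the induction hypothesis, each $E(\m Z^l)$ is a limit of such arrays $D(\m X)$. Hence $\m GE(\m Z^l)\in\langle\mathcal{A}_{l+1}\rangle$. By (a) and closedness, $\m Z^{l+1}\in\langle\mathcal{A}_{l+1}\rangle$.
\end{IEEEproof}

\textbf{The Three Operations:} Our constructions have a precision $m$ and, in two cases, a scale $\Lambda$. It suffices to give Borel encoders and decoders whose error $e_{m,\Lambda}$ satisfies $\lim_{m}\limsup_{\Lambda}e_{m,\Lambda}=0$ almost surely. Indeed, Fatou's lemma and bounded convergence then make $\mathbb{E}\min(1,e_{m,\Lambda})$ arbitrarily small. In the proofs we therefore fix a realization, take $m$ large, and then let $\Lambda\to\infty$ through the integers.

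In Lemmas \ref{lem:sel} and \ref{lem:bc}, a fixed set of senders is \textit{active}. Every sender knows whether it is active. Each active sender $s$ knows a real \textit{key} $a_s$, and these keys are almost surely distinct.

\begin{lemma}[Selection]\label{lem:sel}
Let $p\le d$. Suppose that the $p$ largest keys belong, in decreasing order, to fixed senders $s_1,\dots,s_p$. Then $\m Z\Rightarrow\m W$, where $\m W_r=(a_{s_l},\m G_{rs_l})_{l\in[p]}$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:sel}]
Put $c_s=\lfloor ma_s\rfloor$. For large $m$, these integers are distinct and ordered like the keys. An active sender transmits $\Lambda^{c_s}(1,c_s,\dots,c_s^{p-1})$, padded with zeros. The other senders transmit zero. Recipient $r$ obtains
\[
w_l=\sum_{s\text{ active}}b_s\Lambda^{c_s}c_s^{\,l},\qquad 0\le l<p,
\]
where $b_s=\m G_{rs}\ne0$. As $\Lambda\to\infty$, the integer nearest to $\log|w_0|/\log\Lambda$ is eventually $c_{s_1}$, and $\Lambda^{-c_{s_1}}w_0\to b_{s_1}$. The recipient next forms
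\[
w_{l+1}-c_{s_1}w_l=\sum_{s\text{ active},\ s\ne s_1}b_s(c_s-c_{s_1})\Lambda^{c_s}c_s^{\,l}
\]
for $0\le l<p-1$. Sender $s_1$ cancels exactly, and the remaining system has the same form with nonzero coefficients. Repeating this and dividing by the known factors $c_s-c_{s_l}$, the recipient finds every $c_{s_l}$ and a convergent estimate of every $\m G_{rs_l}$. Finally, $c_{s_l}/m\to a_{s_l}$.
\end{IEEEproof}

The next two proofs share two devices. First, a message in $\R^p$ is \textit{quantized} to a nearest point of the finite grid $(m^{-1}\mathbb{Z}\cap[-m,m])^p$. We number the grid points $1,\dots,M$ in increasing lexicographic order, and call the number of the chosen point the \textit{code} of the message.

Second, fix $C,\eta>0$ and an enumeration of $\mathbb{Q}$. For rationally independent $\m a$ and any $\m b$, let $\theta(\m a,\m b)$ be the first rational $\theta$ such that
\begin{equation}\label{eq:kron}
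\operatorname{dist}(\theta\m a_l-\m b_l,\,C\mathbb{Z})<\eta\quad\text{for all }l.
\end{equation}
It exists by Kronecker's theorem. With the value $0$ for all other $\m a$, it is a Borel function. For fixed $\m a$, the sets of $\m b$ satisfying \eqref{eq:kron}, indexed by $\theta\in\mathbb{Q}$, form an open cover of the compact torus. A finite subcover shows that
\begin{equation}\label{eq:bdd}
\sup_{\m b}|\theta(\m a,\m b)|<\infty.
\end{equation}
Below, $S$ is the number of senders, $J$ is a fixed set of recipients, and $\m g_s=(\m G_{rs})_{r\in J}$.

\begin{lemma}[Collection]\label{lem:col}
Suppose that every sender $s$ knows $\m g_s$ and a message $\m z_s\in\R^p$, and that the first coordinates of the messages are almost surely distinct. Then $\m Z\Rightarrow_J\m W$, where each $\m W_r$ lists all messages in decreasing order of their first coordinates.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:col}]
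Let $c_s$ be the code of $\m z_s$. Take $C=(S+1)^{M+1}$ and $\eta=1/(2S)$. Sender $s$ transmits $\theta(\m g_s,(S+1)^{c_s}\m1)$ in its first feature. By \eqref{eq:kron}, each $r\in J$ receives a number at distance less than $1/2$ from $\sum_s(S+1)^{c_s}+C\mathbb{Z}$. The sum lies in $[0,C)$, so rounding and reduction modulo $C$ recover it exactly. Its digits in base $S+1$ count the senders with each code. The recipient sorts the resulting quantized messages, and this list converges to $\m W_r$ as $m\to\infty$.
\end{IEEEproof}

\begin{lemma}[Broadcast]\label{lem:bc}
Suppose that sender $1$ is active and has the largest key, and that every active sender $s$ knows $\m g_s$. If $\m Z\Rightarrow_J\m W$, then $\m Z\Rightarrow\m W'$, where
\[
\m W'_r=\big(\m Z_1,\ \m G_{r1},\ 1\{r\in J\}\m W_r\big).
\]
The case $J=\emptyset$ is allowed.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:bc}]
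We first treat $\m W=\m GE(\m Z)$ for a Borel map $E$ into $\R^d$. Let $c_s\ge1$ be the code of $(a_s,\m g_s,\m Z_s)$. For large $m$, the code $c_1$ exceeds all other active codes, and it specifies the message of sender $1$ to within $1/m$ in each coordinate. Take $C=m$ and $\eta=1/m$. Every sender transmits $E(\m Z_s)$, and each active sender adds
\[
\lambda_s=\Lambda^{c_s}+\theta(\m g_s,-\Lambda^{c_s}\m g_s)
\]
to its first feature. The term $\theta$ is omitted if $J=\emptyset$. Only the first received feature changes, and it becomes
\[
w_r=\m W_{r1}+\sum_{s\text{ active}}\lambda_s\m G_{rs}.
\]

By \eqref{eq:bdd}, $\Lambda^{-c_1}w_r\to\m G_{r1}\neq0$ as $\Lambda\to\infty$. As in Lemma \ref{lem:sel}, every recipient thus obtains $c_1$ and a convergent estimate of $\m G_{r1}$. From $c_1$ it reads $\m Z_1$ and $\m g_1$ to within $1/m$. It declares that it belongs to $J$ if its estimate of $\m G_{r1}$ is within $2/m$ of a decoded entry of $\m g_1$. The entries of $\m G_{:1}$ are distinct, so this test is correct for large $m$ and $\Lambda$.

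For $r\in J$, each $\lambda_s\m G_{rs}$ is within $1/m$ of $m\mathbb{Z}$, by \eqref{eq:kron}. Once $m/2>|\m W_{r1}|+S/m$, the representative of $w_r$ modulo $m$ in $[-m/2,m/2)$ is therefore within $S/m$ of $\m W_{r1}$. This proves the special case.

In general, the rows of $\m W$ in $J$ are limits of those of arrays $D_l(\m GE_l(\m Z))$. Apply the special case to $E_l$. The indicator $1\{r\in J\}$ is a Borel function of $(\m Z_1,\m G_{r1})$. By Lemma \ref{lem:chain}(a), we may therefore apply $D_l$ to the third component and multiply it by this indicator. Letting $l\to\infty$ finishes the proof.
\end{IEEEproof}

\textbf{Ordering the Antennas:} Fix $K_1\in[K]$. For an integer $\nu\ge1$, put
\[
\hat\by_i=(\lfloor\nu\by_i\rfloor+\tfrac12)/\nu,\qquad \boldsymbol\xi=\bH^T\hat\by.
\]
The entries of $\hat\by$ are nonzero rationals. By genericity, the entries $\xi_j$ of $\boldsymbol\xi$ are distinct, and
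\begin{equation}\label{eq:y}
\hat\by\text{ is the only }\m q\in\mathbb{Q}^N\text{ with }\bH_{:1}^T\m q=\xi_1.
\end{equation}
Thus $\hat\by$ is a Borel function of $(\xi_1,\bH_{:1})$.

We relabel the antennas in three stages. The columns with the $K_1$ largest values of $\xi_j$ come first, in decreasing order. The rows are then sorted by decreasing $\bH_{i1}$. Finally, the remaining columns are sorted by decreasing $\bH_{1j}$. Let $\mu_\nu$ be the distribution of the relabeled pair $(\bH,\by)$, which is again generic. This relabeling serves only the analysis, and the network does not perform it.

\begin{lemma}\label{lem:red}
Let $g$ be permutation-symmetric, and let $\mathcal{C}$ be a class of continuous functions that approximates $g$ under $\bar\mu$. Suppose that, for all $\nu$ and all $F\in\mathcal{C}$, there are $2L-1$ steps leading from $\by$ to $F(\bH,\hat\by)$ under $\mu_\nu$. Then $\mathcal{F}(d,L)$ approximates $g$ under $\mu$.
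\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:red}]
Choose $F\in\mathcal{C}$, and then $\nu$ by continuity of $F$, such that
\[
\PP_{\bar\mu}\big(\|F(\bH,\hat\by)-g(\bH,\by)\|\ge\epsilon/2\big)<\frac{\delta}{2N!K!}.
\]
A union bound over all relabelings gives $\mu_\nu\le N!K!\,\bar\mu$. Hence this event has probability less than $\delta/2$ under $\mu_\nu$. Lemma \ref{lem:chain}(b) now yields $f\in\mathcal{F}(d,L)$ with $\PP_{\mu_\nu}(\|f-g\|\ge\epsilon)<\delta$. Both $f$ and $g$ are permutation-symmetric, so $\|f-g\|$ has the same distribution under $\mu$ as under $\mu_\nu$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:up}(a)]
Put $K_t=\min(td,K)$ and work under $\mu_\nu$. Let $\m A^t$ consist of the first $K_t$ columns of $\bH$. Define receive arrays $\m Z^t$ and transmit arrays $\m W^t$ by
\[
\m Z^t_i=(\xi_1,\m A^t_{i:}),\qquad
\m W^t_j=\big(\m Z^t_1,\ \bH_{1j},\ 1\{j\le K_t\}\m A^t\big).
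\]
We verify the following chain of $2L-1$ steps:
\begin{equation}\label{eq:chain}
\by\Rightarrow\boldsymbol\xi\Rightarrow\m Z^1\Rightarrow\m W^1\Rightarrow\cdots\Rightarrow\m Z^{L-1}\Rightarrow\m W^{L-1}.
\end{equation}
\begin{itemize}
\item $\by\Rightarrow\boldsymbol\xi$: Receive antenna $i$ transmits $\hat\by_i$.
\item $\boldsymbol\xi\Rightarrow\m Z^1$: Apply Lemma \ref{lem:sel} with all senders active, keys $\xi_j$, and $p=K_1$.
\item $\m Z^t\Rightarrow\m W^t$: Take $J=[K_t]$. Receive antenna $i$ knows its gains $\m A^t_{i:}$ to $J$. With these gains as messages, Lemma \ref{lem:col} delivers $\m A^t$ to $J$, because the rows are sorted by $\bH_{i1}$. Now apply Lemma \ref{lem:bc} with all senders active and keys $\bH_{i1}$.
\item $\m W^t\Rightarrow\m Z^{t+1}$: By comparing $\bH_{1j}$ with the entries of $\m A^t_{1:}$, transmit antenna $j$ knows whether $j\le K_t$ and whether $j=1$. Apply Lemma \ref{lem:sel} with active senders $j>K_t$, keys $\bH_{1j}$, and $p=K_{t+1}-K_t$. (Nothing is sent if $p=0$.) This delivers the new entries of $\m A^{t+1}_{i:}$ to receive antenna $i$. Transmit antenna $1$ knows $\m A^t$, and hence all its gains. So Lemma \ref{lem:bc} applies with $J=[N]$ and this antenna as the only active sender. In the same step, antenna $i$ thus also obtains $\xi_1$, $\m A^t$, and $\bH_{i1}$. The last of these identifies its row of $\m A^t$.
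\end{itemize}
If $d(L-1)\ge K$, then $\m A^{L-1}=\bH$. At the end of \eqref{eq:chain}, every transmit antenna $j$ knows $\bH$. It finds $j$ from $\bH_{1j}$, and $\hat\by$ from \eqref{eq:y}. By Lemma \ref{lem:chain}(a), the last array can be replaced by $F(\bH,\hat\by)$ for any continuous $F$. Continuous functions approximate $g$ under $\bar\mu$ by Lusin's theorem, so Lemma \ref{lem:red} completes the proof.
\end{IEEEproof}

For part (b) and Theorem \ref{thm:sim}, we order the antennas with $K_1=1$. Call an array \textit{indexed} if every antenna knows its own index and $B=(\hat\by,\bH_{:1},\bH_{1:})$.

\begin{lemma}\label{lem:idx}
Under $\mu_\nu$, five steps lead from $\by$ to an indexed transmit array. From any indexed array $\m Z$, one step leads to an indexed array in which every recipient knows $\m Z_1$. The same step can also perform either one of the following tasks:
\begin{itemize}
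\item \textit{Product:} If each sender knows its row of a matrix $\m U$ with $d$ columns, each recipient learns its row of $\m G\m U$.
\item \textit{Report:} Recipient $1$ learns all of $\m Z$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:idx}]
The first three steps of \eqref{eq:chain}, with $K_1=1$, give transmit antenna $j$ the row $(\xi_1,\bH_{11},\bH_{1j},1\{j=1\}\bH_{:1})$. In the fourth step, use Lemma \ref{lem:col} with $J=\{1\}$ and messages $\bH_{1j}$, together with Lemma \ref{lem:bc} with only sender $1$ active. Every receive antenna learns $\xi_1$, $\bH_{:1}$, and its index. Receive antenna $1$ also learns the sorted entries of $\bH_{1:}$, and it recovers $\bH_{1:}$ by moving $\bH_{11}$ to the front. By \eqref{eq:y}, it knows $B$. In the fifth step it broadcasts $B$, by Lemma \ref{lem:bc} with $J=\emptyset$. Transmit antenna $j$ finds its index from $\bH_{1j}$.

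Now let $\m Z$ be indexed. Then sender $1$ knows all its gains, and every sender knows its gain to recipient $1$. Apply Lemma \ref{lem:bc} with only sender $1$ active. For a product, let $J$ contain all recipients and take $\m W=\m G\m U$. For a report, take $J=\{1\}$ and use Lemma \ref{lem:col} with messages $(s,\m Z_s)$. In both cases, recipient $r$ reads $B$ from $\m Z_1$ and its index from $\m G_{r1}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:up}(b)]
Under $\mu_\nu$, the matrix $\bH$ lies in one of finitely many subspaces, namely the copies of the space \eqref{eq:real} under row and column permutations. On each copy, the linear map $\bH\mapsto\bH\m V$ is injective for some $\m V\in\R^{K\times N_t}$, because $N_t$ suitable columns determine the matrix. Injectivity is the nonvanishing of some minor that is polynomial in $\m V$, so it holds for almost every $\m V$. Fix one $\m V$ that works for all copies.

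The product $\bH\m V$ leaves finitely many candidates for $\bH$. For each $\bH$, almost every $\m v\in\R^K$ satisfies $\bH'\m v\ne\bH\m v$ for all other candidates $\bH'$. By Fubini's theorem, one fixed $\m v$ does so almost surely. Thus $\bH$ is almost surely a Borel function of $\bH[\m V,\m v]$.

Split $[\m V,\m v]$ into $T=\lceil(N_t+1)/d\rceil$ blocks of at most $d$ columns. The blocks are deterministic, so in an indexed array each transmit antenna knows its row of each block. After the five initial steps of Lemma \ref{lem:idx}, perform a product and a report for each block. Every step passes on all that sender $1$ knows, so transmit antenna $1$ ends up knowing $\bH$. Two more steps make $\bH$ known to all transmit antennas, and any further pairs of steps preserve this. The total is $5+2T+2=2(T+4)-1$ steps. Lemma \ref{lem:red} now applies as in part (a).
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:low}}
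\textbf{Proof Sketch:} Under a Gaussian reference distribution, the first output of a small network leaves a Gaussian block of the channel unobserved. This gives (a). For (b), we find an open set of inputs on which every such block can change the first ML symbol.

In the complex model, multiplication by \eqref{eq:real} or by its transpose is the real form of multiplication by $\tilde\bH$ or by $\tilde\bH^*$. In this appendix we drop the tildes and treat both models together, with $\bH\in\mathbb{F}^{n\times k}$ and $\mathbb{F}\in\{\R,\mathbb{C}\}$. Let $\gamma$ be the distribution under which all entries of $(\bH,\by)$ are independent standard Gaussians over $\mathbb{F}$.

We have $\mu\ll\gamma$, and also $\gamma\ll\mu$ if the density is positive. If $\mu\ll\gamma$, then $\gamma(A_l)\to0$ implies $\mu(A_l)\to0$ for every sequence of events $A_l$, and likewise with the roles exchanged. Hence it suffices to prove both parts under $\gamma$.

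Call $\bH^*\m u$ a \textit{left probe} and $\bH\m v$ a \textit{right probe}. Put $q=d(L-1)$. By \eqref{eq:net}, the first output $f_1$ can be computed from $\by$ and adaptively chosen probes in either of two ways:
\begin{enumerate}
\item[(i)] with $q+d$ left probes and $q$ right probes;
\item[(ii)] with $q$ left probes and $q+1$ right probes, one of which is $\bH\m e_1$.
\end{enumerate}
For (ii), note that the last channel layer affects $f_1$ only through the first column of $\bH$. The \textit{transcript} $\tau$ consists of $\by$ and the results of the probes. Let $\m P$ and $\m Q$ be the orthogonal projections onto the orthogonal complements of the left and the right probe vectors, respectively. Then $\m P$, $\m Q$, and
\[
\m M=\bH-\m P\bH\m Q=(\m I-\m P)\bH+\m P\bH(\m I-\m Q)
\]
are functions of $\tau$. The next lemma is standard \cite{bolthausen,bayati}.

\begin{lemma}\label{lem:gauss}
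Under $\gamma$ and given $\tau$, the matrix $\bH$ is distributed as $\m M+\m P\m\Gamma\m Q$, where $\m\Gamma$ is an independent standard Gaussian matrix.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:gauss}]
The claim holds before the first probe. Given the transcript so far, the next probe vector is fixed. A right probe with $\m Q\m v=\m0$ reveals nothing new. Otherwise, put $\m w=\m Q\m v/\|\m Q\m v\|$ and write
\[
\m P\m\Gamma\m Q=\m P\m\Gamma\m w\m w^*+\m P\m\Gamma(\m Q-\m w\m w^*).
\]
The two summands are independent, and the probe reveals exactly the first. This proves the claim with $\m Q-\m w\m w^*$ in place of $\m Q$. Left probes are symmetric.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:low}(a)]
Use (ii) if $q\le k-2$, and use (i) if $q=k-1$ and $n\ge k+d$. In both cases there are fewer than $n$ left probes and fewer than $k$ right probes, so $\m P,\m Q\neq\m0$. Given $\tau$, the output $f_1$ is constant, while $\|\bH\|_F^2$ is distributed as $\|\m M\|_F^2+\|\m P\m\Gamma\m Q\|_F^2$. The latter has an independent summand $|\zeta|^2$, where $\zeta$ is a standard Gaussian scalar. The target $g_1$ is $\|\bH\|_F^2$ in the real model and twice this in the complex model. Therefore
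\[
\PP_\gamma(|f_1-g_1|<\epsilon)\le\sup_{c\in\R}\PP\big(\big||\zeta|^2-c\big|<\epsilon\big).
\]
The right side does not depend on $f$ and tends to zero with $\epsilon$.
\end{IEEEproof}

For (b), we rescale so that $\alpha=1$. Let $\Omega$ be the open set of inputs $(\bH,\by)$ at which every minimizer of the ML cost has $\Re\bx_1=-1$. Let $\mathcal{K}$ be the compact set of pairs of orthogonal projections with
\[
\dim\ker\m P\le k-2,\qquad \m Q\ne\m0,\qquad \m Q\m e_1=\m0.
\]

\begin{lemma}\label{lem:tie}
There is an input $(\bH_0,\by_0)$ with the following properties.
\begin{enumerate}
\item Each of its neighborhoods contains a nonempty open set on which the ML solution is unique and has $\Re\bx_1=1$.
\item For each $(\m P,\m Q)\in\mathcal{K}$, there is a matrix $\m\Delta=\m P\m\Delta\m Q$ with $(\bH_0+\m\Delta,\by_0)\in\Omega$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:tie}]
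Let $\mathcal{T}=\{-1\}\times\{\pm1\}^{k-1}$. On $\R^k$, consider
\[
c(\bx)=\|\bx\|^2+\kappa(1+\bx_1)\sum_{j=2}^k(1-\bx_j).
\]
On $\{\pm1\}^k$, the second term is nonnegative and vanishes exactly on $\mathcal{T}\cup\{\m1\}$. All other points of $\mathcal{X}^k$ have $\|\bx\|^2\ge k+8$. So for small $\kappa>0$, the minimizers of $c$ on $\mathcal{X}^k$ are exactly $\mathcal{T}\cup\{\m1\}$. For small $\kappa$, we can also write
\[
c(\bx)=\|\bH_0(\bx-\m z)\|^2+\text{const},
\]
where $\bH_0\in\R^{n\times k}$ has rank $k$ and $\m z$ is close to $\m0$. In particular, $\m z_1\ne-1$.

Let $\bw=\m0$ if $\mathbb{F}=\R$, and $\bw=\mathrm{i}\m1$ if $\mathbb{F}=\mathbb{C}$. Put $\by_0=\bH_0(\m z+\bw)$. Since $\bH_0$ is real, the real and imaginary parts of the ML problem decouple. The ML solutions at $(\bH_0,\by_0)$ are therefore the points $\bx+\bw$ with $\bx\in\mathcal{T}\cup\{\m1\}$. Their residuals are $\m r_\bx=\bH_0(\bx-\m z)$.

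\textit{Property 1.} Move $\by_0$ slightly along the segment toward $\bH_0(\m1+\bw)$. This point becomes the unique nearest point of the received constellation, and uniqueness persists on an open set of inputs.

\textit{Property 2.} Choose $\m v\ne\m0$ in the range of $\m Q$, so that $\m v_1=0$. Put
\[
\beta_\bx=\m v^*(\bx+\bw),\qquad \m w_\bx=\overline{\beta_\bx}\,\m P\m r_\bx.
\]
We claim that $\m w_\bx$ is not constant on $\mathcal{T}$. Since $\m z$ lies off the hyperplane $\bx_1=-1$ and $\bH_0$ is injective, a subset of $\mathcal{T}$ with affine dimension $p$ has residuals that span $p+1$ dimensions. Suppose that $\m w_\bx=\m w$ for all $\bx\in\mathcal{T}$.
\begin{itemize}
\item If $\m w\ne\m0$, all $\m P\m r_\bx$ lie on one line. The residuals of $\mathcal{T}$ then span at most $\dim\ker\m P+1\le k-1$ dimensions. However, they span $k$.
\item If $\m w=\m0$, take $j\ge2$ with $\m v_j\neq0$. Flipping $\bx_j$ changes $\beta_\bx$, so $\beta_\bx\ne0$ for at least $2^{k-2}$ points of $\mathcal{T}$. An affine space of dimension $p$ projects injectively onto some $p$ coordinates, so it contains at most $2^p$ points of $\mathcal{T}$. The points with $\beta_\bx\neq0$ thus have affine dimension at least $k-2$, and their residuals span at least $k-1$ dimensions. However, these residuals lie in $\ker\m P$.
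\end{itemize}
Both cases are contradictory, which proves the claim.

Hence $\m u=\m w_{\m1}-\m w_\bx\ne\m0$ for some $\bx\in\mathcal{T}$, and $\m P\m u=\m u$. Let $\m\Delta=t\,\m u\m v^*$ with $t>0$. Under $\bH_0+\m\Delta$, the cost of a formerly optimal point $\bx'+\bw$ is
\[
\|\m r_{\bx'}+t\beta_{\bx'}\m u\|^2=\|\m r_{\bx'}\|^2+2t\,\Re(\m w_{\bx'}^*\m u)+\mathcal{O}(t^2).
\]
The cost of $\bx+\bw$ minus that of $\m1+\bw$ is $-2t\|\m u\|^2+\mathcal{O}(t^2)$, which is negative for small $t$. For small $t$, no formerly suboptimal point becomes optimal. All minimizers then lie in $\mathcal{T}+\bw$, as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:low}(b)]
Define
\[
h(\bH,\by,\m P,\m Q)=\PP_{\m\Gamma}\big((\bH+\m P(\m\Gamma-\bH)\m Q,\ \by)\in\Omega\big).
\]
Since $\Omega$ is open, Fatou's lemma shows that $h$ is lower semicontinuous. At each point of $\{(\bH_0,\by_0)\}\times\mathcal{K}$, the event is an open set of matrices $\m\Gamma$ that contains $\bH_0+\m\Delta$, by Lemma \ref{lem:tie}. So $h$ is positive there. By compactness, there are $c_0>0$ and a neighborhood $O$ of $(\bH_0,\by_0)$ with $h\ge c_0$ on $O\times\mathcal{K}$. Let $A\subseteq O$ be the open set given by Property 1. Neither $c_0$ nor $A$ depends on the network.

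Now compute $f_1$ by method (ii). Since $q\le k-2$, we have $(\m P,\m Q)\in\mathcal{K}$. Lemma \ref{lem:gauss} gives $\PP(\Omega\mid\tau)=h(\bH,\by,\m P,\m Q)$. Given $\tau$, the value $f_1$ is fixed. If $f_1\ge0$, it differs from the first coordinate of $f_{ML}$ by at least $1$ on $\Omega$, apart from the null set of ties. If $f_1<0$, it does so on $A$. Therefore
\begin{align*}
\PP_\gamma(\|f-f_{ML}\|_\infty\ge1)
&\ge\mathbb{E}\min\{\PP(A\mid\tau),\PP(\Omega\mid\tau)\}\\
&\ge\mathbb{E}\big[\PP(A\mid\tau)\,\PP(\Omega\mid\tau)\big]\\
&=\mathbb{E}\big[1\{(\bH,\by)\in A\}\,h\big]\\
&\ge c_0\,\gamma(A)>0.
\end{align*}
This bound is uniform in $f$.
\end{IEEEproof}

\section{Proof of Corollary \ref{cor}}\label{app:cor}
A random vector with a density avoids the countably many rational hyperplanes, so it is almost surely rationally independent. In the real model, all rows, columns, and column differences have densities. In the complex model, each row or column of \eqref{eq:real} lists distinct real coordinates of $\tilde\bH$, up to sign. Each column difference is the real form of $\tilde\bH\m c$ for a fixed $\m c\ne\m0$, so it also has a density. Both models are therefore generic.

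The function $f_{ML}$ is permutation-symmetric, since relabeling the antennas only permutes the candidate vectors and preserves their costs. It is Borel, since it is defined by finitely many polynomial inequalities. Ties lie in the zero sets of nonzero polynomials and have probability zero in both models.

The upper bounds in (b) and (c) now follow from Theorem \ref{thm:up}. The lower bounds follow from Theorem \ref{thm:low}, which forces $d(L-1)\ge k-1$. For (a), it remains to exclude $d(L-1)=K-1$. In that case $d\le K-1$, so $N\ge2K-1\ge K+d$, and Theorem \ref{thm:low}(a) applies. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:sim}}
A network in $\mathcal{F}(d,L)$ is a probing scheme of length $2L-1$. By symmetry, its error has the same distribution under $\mu$ and $\bar\mu$. This gives the first inequality, and both quantities are finite by Theorem \ref{thm:up}.

For the second, put $T=T(g)$. A scheme of length $T$ is specified by $T+1$ Borel maps. By Lusin's theorem, each agrees with a continuous map with probability arbitrarily close to one, under the distribution of its input. Replacing all of them leaves the whole run unchanged with probability arbitrarily close to one. Hence the class $\mathcal{C}$ of functions computed by schemes of length $T$ with continuous maps approximates $g$ under $\bar\mu$. Its members are continuous.

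Fix $F\in\mathcal{C}$ and $\nu$, and work under $\mu_\nu$ with $K_1=1$. We simulate the scheme on the input $(\bH,\hat\by)$ using Lemma \ref{lem:idx}. Six steps give an indexed receive array, in which all antennas know $\hat\by$. Suppose that all antennas on the current side know the observations made so far. Then each knows its row of the next probe matrix. Perform a product, then a report, and then one step in which antenna $1$ passes on what it has learned. After these three steps, all antennas on the opposite side know the extended observations. This is the side from which the next product must be sent.

After $6+3T$ steps, all observations are known on one side. At most one more step makes them known on the transmit side, where antenna $j$ evaluates $F(\bH,\hat\by)_j$. The total number of steps is odd and at most $3T+7$, and it does not depend on $F$ or $\nu$. Lemma \ref{lem:red} gives $2L(g)-1\le3T+7$. \hfill\IEEEQED

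\end{document}
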